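# Estimating the colocated correlation of a bivariate Gaussian process without a covariance model: a characterization of the root-$n$ designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate Gaussian process with separable covariance is observed once, at $n$ sites of $\mathbb R^d$. Its spatial correlation is only assumed to be stationary and nondegenerate. We prove that the colocated correlation can be estimated at rate $n^{-1/2}$, uniformly over all such processes, if and only if the sites form at least a constant times $n^3$ parallelograms. The bounds hold for every $n$, and hence under both fixed domain and increasing domain asymptotics. The condition is met by any set containing a fixed proportion of a grid. On a complete grid the estimator is an explicit function of the eigenvalues of a Toeplitz pencil. It also gives a test of independence that remains valid without separability. For sites in generic position, no estimator is uniformly consistent.

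## 1. Introduction

Two variables are measured over the same region, and one wants to know how strongly they are correlated. Each variable is also correlated with itself across space, in a way that is rarely known. The usual remedy is to fit a parametric covariance model. Its accuracy is then studied either under fixed domain asymptotics, where the sites fill a bounded set [2], or under increasing domain asymptotics, where they spread out.

Velandia, Bachoc, Bevilacqua, Gendre and Loubes [1] treated the separable exponential model on an interval, building on Ying [3]. They showed that the maximum likelihood estimator (MLE) of the colocated correlation $\rho$ satisfies
$$\sqrt n(\hat\rho_{ML}-\rho)\to\mathcal N\big(0,(1-\rho^2)^2\big).$$
They also pointed out that the same limit appears under increasing domain asymptotics [4]. When the spatial correlation is known, this has a simple explanation: on any design, whitening turns the data into $n$ independent pairs (see [5]). Later fixed domain work includes equivalence conditions for multivariate Matérn models [6] and an efficiency theory for parametric scalar models with power law spectra [7].

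The observation in [1] suggests that $\rho$ might be estimable with no spatial model at all. The empirical correlation does not achieve this, as Yule's nonsense correlations show [8, 9]. The classical corrections [10, 11] and the random shift tests of [12] are justified for weakly dependent data on a growing domain. Harris's shift test [13] has guaranteed level under stationarity alone, but has no uniform power guarantee. Consistent testing for ergodic series is studied in [14], and tests based on one pair of paths in [15, 16]. In regression, the usual autocorrelation robust tests break down once strong dependence is allowed [17]. We know of no published estimator of $\rho$ that is consistent uniformly over all stationary correlations, even for equally spaced points on a line.

This paper determines when the parametric rate survives the removal of the model. For a design $D=\{s_1,\dots,s_n\}$, let
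$$\delta(D)=n^{-3}\,\#\{(i,j,k,l):\ s_i+s_j=s_k+s_l\}.\tag{1}$$
This is the normalized number of parallelograms in $D$, degenerate ones included, also called its additive energy. We prove that the minimax mean square error $\mathcal R(D)$ over all nondegenerate separable stationary models satisfies
$$\frac{c\,\log(e/\delta(D))}{n}\ \le\ \mathcal R(D)\ \le\ \frac{(2/\delta(D))^{C}}{n},$$
with absolute constants $c,C>0$. The rate $n^{-1/2}$ is therefore attainable exactly when $\delta(D)$ stays away from zero. No mixing, smoothness, spectral density or bound on a condition number is assumed.

The estimator is built from a polynomial that has high total degree, but low degree in the direction of every sinusoid. Several ingredients are classical:

- Recovering a correlation from a scale statistic is an idea of Gnanadesikan and Kettenring [18].
- The rank one Toeplitz matrix of a complex sinusoid underlies matrix pencil methods [19] and Toeplitz covariance estimation [20].
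- Our concentration bound uses the entropic Brascamp–Lieb inequality [21, 22] and Herbst's argument [23].
- On general designs, the polynomial comes from Macaulay duality [24], a Hilbert series estimate of Fröberg's type [25], and two theorems of additive combinatorics [26].
- The lower bound uses a Hermite expansion of the likelihood ratio, as is common for spiked models [27].

Section 2 establishes the lower bounds. Section 3 defines the estimator and bounds its error. Section 4 proves the characterization, and Section 5 applies it to common designs. Section 6 lists open questions. Two technical lemmas are proved in the appendix.

## 2. Indistinguishable mixtures of Gaussian measures

All processes below are centered, stationary and Gaussian, with continuous covariance. The design $D=\{s_1,\dots,s_n\}\subset\mathbb R^d$ consists of distinct points. For a bivariate process $(Z_1,Z_2)$ we observe
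$$X=(Z_1(s_j))_{j\le n},\qquad Y=(Z_2(s_j))_{j\le n}.$$
Let $\mathcal M(D)$ be the set of laws of $(X^\top,Y^\top)^\top$ with covariance matrix $A\otimes R_D$, where
$$A=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad R_D=[R(s_i-s_j)]_{i,j\le n}.$$
Here $\sigma_1,\sigma_2>0$, $|\rho|<1$, and $R$ is any stationary correlation function for which $R_D$ is invertible. The model of [1] is the case $d=1$, $R(h)=e^{-\theta|h|}$. The minimax risk is
$$\mathcal R(D)=\inf_{\hat\rho}\ \sup_{\mathcal M(D)}\ \mathbb E(\hat\rho-\rho)^2 .$$
We write $\delta=\delta(D)$ and note that $1/n\le\delta\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Fix $\varepsilon>0$ smaller than the sup norm of every nonzero vector $s_i+s_j-s_k-s_l$, and set
$$\varphi(h)=\prod_{i=1}^d(1-|h_i|/\varepsilon)_+ .$$
This is the characteristic function of a symmetric law on $\mathbb R^d$, and $[\varphi(s_i-s_j)]_{i,j}=I_n$. In particular, a nugget effect in $R$ is covered by $\mathcal M(D)$.

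The first result shows that a design with few parallelograms loses information about $\rho$.

**Theorem 2.1.** *For $|\rho|\le1/2$ there is a mixture $Q_\rho$ of laws of $\mathcal M(D)$, all with colocated correlation $\rho$, such that*
$$\|Q_\rho-Q_{\rho'}\|_{TV}\le C\,|\rho-\rho'|\sqrt{\frac{n}{\log(e/\delta)}}.$$

*Proof.* We add $r$ random sinusoids to a white noise. We then show that a change in the correlation of the noise can be imitated by a change in the law of the $r$ amplitudes.

*The mixture.* Let $\lambda=1+\frac12\log(1/\delta)$, so that $1\le\lambda\le n$, and let $r=\lceil n/\lambda\rceil$. Put
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_\rho=I_2+\rho J.$$
Take the following independent variables:

- $W\sim\mathcal N(0,A_\rho\otimes I_n)$;
- frequencies $\omega_1,\omega_2,\dots$ with characteristic function $\varphi$;
- amplitudes $\zeta_1,\zeta_2,\dots\in\mathbb C^2$, with independent $\mathcal N(0,A_\rho)$ real and imaginary parts.

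Define
$$v_l=n^{-1/2}(e^{i\omega_l\cdot s_j})_{j\le n},\qquad U_l=\sqrt\lambda\,\operatorname{Re}(\zeta_l\otimes v_l),\qquad Z^{(r)}=W+\sum_{l=1}^rU_l ,$$
and let $Q_\rho$ be the law of $Z^{(r)}$. Given the frequencies, $Z^{(r)}$ has the law on $D$ of a process with covariance
$$A_\rho\Big\{\varphi(h)+\frac\lambda n\sum_{l\le r}\cos(\omega_l\cdot h)\Big\}.$$
Its conditional covariance matrix $\Sigma$ satisfies $\Sigma\succeq I_{2n}/2$. Thus $Q_\rho$ is a mixture of the required kind.

Let $\psi$ be measurable with $|\psi|\le1$, and put $g(\rho)=\mathbb E\psi(Z^{(r)})$. It suffices to prove that $|g'(\rho)|\le C\sqrt{n/\lambda}$.

The parameter enters through the densities of $W$ and of $\zeta_1,\dots,\zeta_r$. The scores of the $\zeta_l$ are independent and centered, with bounded variance, so they contribute at most $C\sqrt r$ to $|g'|$. Changing $\rho$ in $W$ alone moves $\Sigma$ in the direction $J\otimes I_n$. Therefore
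$$|g'(\rho)|\le|b|+C\sqrt r,\qquad b=\mathbb E[\psi(Z^{(r)})S],\tag{2}$$
where
$$S=\tfrac12\Big\{Z^{(r)\top}\Sigma^{-1}(J\otimes I_n)\Sigma^{-1}Z^{(r)}-\operatorname{tr}\big(\Sigma^{-1}(J\otimes I_n)\big)\Big\}.$$

*A signed weight on the amplitudes.* Let $p_\rho$ be the density of $\zeta_1$. For $z=(z_1,z_2)\in\mathbb C^2$ set
$$w(z)=c_0\operatorname{Re}(z_1\bar z_2)\,\mathbf 1_{\{|z|\le1\}}/p_\rho(z),\qquad\text{where}\quad c_0\int_{|z|\le1}(\operatorname{Re}z_1\bar z_2)^2\,dz=2 .$$
Then $|w|\le C$ for $|\rho|\le1/2$. The function $wp_\rho$ is odd in $z_2$. It is invariant under conjugation and under $z\mapsto e^{i\alpha}z$. Hence
$$\mathbb Ew(\zeta_1)=0,\qquad \mathbb E[w(\zeta_1)\zeta_1\zeta_1^\top]=0,\qquad \mathbb E[w(\zeta_1)\zeta_1\zeta_1^*]=2J.$$
Consider the tensors $M_q=\mathbb E[w(\zeta_1)U_1^{\otimes q}]$. They vanish for $q=0$ and for odd $q$. Since $\mathbb E v_1v_1^*=I_n/n$,
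$$M_2=\frac\lambda n\,J\otimes I_n .\tag{3}$$
By the choice of $\varepsilon$,
$$\mathbb E|v_1^\top v_2|^4=\mathbb E|v_1^\top\bar v_2|^4=n^{-4}\sum_{i,j,k,l}\varphi(s_i+s_j-s_k-s_l)^2=\frac\delta n.$$
When $|\zeta_1|,|\zeta_2|\le1$ we have $|U_1^\top U_2|\le\frac\lambda2(|v_1^\top v_2|+|v_1^\top\bar v_2|)$, and both moduli are at most one. It follows that, for $q\ge4$,
$$\|M_q\|^2=\mathbb E\big[w(\zeta_1)w(\zeta_2)(U_1^\top U_2)^q\big]\le C\lambda^q\,\delta/n,\tag{4}$$
with $C$ independent of $q$.

*One more sinusoid.* We evaluate $\beta=\mathbb E[\psi(Z^{(r+1)})w(\zeta_{r+1})]$ in two ways. By exchangeability and the Cauchy–Schwarz inequality,
$$|\beta|=\frac1{r+1}\Big|\mathbb E\Big[\psi(Z^{(r+1)})\sum_{l\le r+1}w(\zeta_l)\Big]\Big|\le\frac C{\sqrt r}.\tag{5}$$

Next, condition on $\omega_1,\dots,\omega_r$, so that $\xi=\Sigma^{-1/2}Z^{(r)}$ is standard Gaussian. Recall the orthogonal Hermite expansion
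$$e^{u^\top\xi-|u|^2/2}=\sum_{q\ge0}\frac{\mathcal I_q(u^{\otimes q})}{q!},$$
in which $\mathcal I_q$ is linear and $\mathbb E\,\mathcal I_q(M)^2=q!\,\|M\|^2$ for symmetric tensors $M$. The left side is the likelihood ratio for a shift of $\xi$ by $u$. Take $u=\Sigma^{-1/2}U_{r+1}$, which is bounded on the support of $w$, and integrate against $w(\zeta_{r+1})$. This gives
$$\beta=\mathbb E[\psi(Z^{(r)})\Lambda],\qquad \Lambda=\sum_q\frac1{q!}\,\mathcal I_q\big((\Sigma^{-1/2})^{\otimes q}M_q\big).$$
By (3), the term $q=2$ equals $(\lambda/n)S$. By (4) and $\|\Sigma^{-1}\|_{op}\le2$, the sum of the other terms has second moment at most
$$\sum_{q\ge4}\frac{2^q}{q!}\|M_q\|^2\le Ce^{2\lambda}\frac\delta n=\frac{Ce^2}n .$$
Thus $|\beta-\lambda b/n|\le C/\sqrt n$. With (5) we obtain
$$|b|\le C\frac n\lambda\Big(\frac1{\sqrt r}+\frac1{\sqrt n}\Big)\le C\sqrt{n/\lambda}.$$
Since $r\le2n/\lambda$, (2) gives the result. $\square$

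If the sites satisfy no additive relation at all, the risk does not even tend to zero.

**Proposition 2.2.** *If $s_1,\dots,s_n$ are linearly independent over $\mathbb Q$, then $\mathcal R(D)\ge c$.*

*Proof.* Keep $W,\zeta_1,\zeta_2$ as above, and let $W_j\in\mathbb R^2$ be the part of $W$ at site $j$. With independent uniform angles $\theta_{jl}$, set
$$Z^\eta_j=\sum_{l=1}^2\operatorname{Re}(e^{i\theta_{jl}}\zeta_l)+\eta W_j,\qquad j\le n.$$
By Kronecker's theorem, the vectors $(e^{i\omega\cdot s_j})_{j\le n}$, $\omega\in\mathbb R^d$, are dense in the $n$-torus. For $\eta>0$, the law of $Z^\eta$ given the angles is a nondegenerate Gaussian law. It is therefore a total variation limit of laws of $\mathcal M(D)$ with correlation $\rho$.

Given $\zeta_1,\zeta_2$, the $Z_j^0$ are independent. Each is an analytic function of two angles whose Jacobian is almost surely not identically zero. Hence $Z^0$ has a density, and $Z^\eta\to Z^0$ in total variation as $\eta\to0$.

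We may restrict attention to estimators with values in $[-1,1]$. The maximal risk of such an estimator is then at least $\sup_\rho\mathbb E(\hat\rho(Z^0)-\rho)^2$. But $Z^0$ is a randomized function of four independent $\mathcal N(0,A_\rho)$ vectors, and the minimax risk with four such observations is a positive constant. $\square$

## 3. Consistency of the polynomial estimator

For $\omega\in\mathbb R^d$ let
$$a_\omega=\big(\cos(\omega\cdot s_j)+\sin(\omega\cdot s_j)\big)_{j\le n}\in\mathbb R^n.$$
We have $(\cos x+\sin x)(\cos y+\sin y)=\cos(x-y)+\sin(x+y)$. By Bochner's theorem, the covariance matrix on $D$ of any scalar stationary process therefore has the form
$$\int a_\omega a_\omega^\top\,\mu(d\omega),\tag{6}$$
where $\mu$ is its symmetric spectral measure. Taking the covariance $\varphi$ shows that the $a_\omega$ span $\mathbb R^n$.

Let $P$ be a nonzero real homogeneous polynomial of degree $m\ge1$ on $\mathbb R^n$. Suppose that $t\mapsto P(x+ta_\omega)$ has degree at most $k$ for all $x$ and $\omega$. We then call $P$ a *scale polynomial* for $D$, with *index*
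$$\kappa=nk/m .$$
In a basis chosen among the $a_\omega$, $P$ has degree at most $k$ in each coordinate, so $\kappa\ge1$. Put
$$L(x)=m^{-1}\log|P(x)|,$$
so that $L(tx)=L(x)+\log|t|$. The next lemma, proved in the appendix, bounds the fluctuations of $L$ for all spectral measures at once.

**Lemma 3.1.** *Let $V$ be the restriction to $D$ of a scalar stationary Gaussian process, with invertible covariance matrix. Then $L(V)$ is integrable, and $\eta(V)=L(V)-\mathbb EL(V)$ satisfies*
$$\mathbb E\,\eta(V)^2\le\frac{\pi^2\kappa^2}{8n},\qquad \mathbb E\exp\Big(\frac{tn}{\kappa}\,\eta(V)\Big)\le e^{6nt^2}\quad\text{for } |t|\le\tfrac14 .$$

We now define the estimator. On the null event $P(X)P(Y)=0$ we set it to zero. Otherwise, let $z_1,\dots,z_m\in\mathbb C$ be the roots of $z\mapsto P(X-zY)$, and let
$$H(z)=\frac{2\operatorname{Re}z}{1+|z|^2+2|\operatorname{Im}z|},\qquad \tau(u)=\frac1m\sum_{j=1}^mH(e^{-u}z_j),\qquad G(t)=\frac{2t}{1+t^2}.$$
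The estimator is
$$\hat\rho=G(\tau(\hat u)),\qquad \hat u=L(X)-L(Y)=\frac1m\sum_{j=1}^m\log|z_j| .\tag{7}$$
It lies in $[-1,1]$ and does not depend on the units of $X$ and $Y$. Its concentration does not require separability.

**Theorem 3.2.** *Let $(Z_1,Z_2)$ be any bivariate stationary Gaussian process such that $X$ and $Y$ each have an invertible covariance matrix. There is a nonrandom $\rho_*\in[-1,1]$ such that, for all $x>0$,*
$$\mathbb E(\hat\rho-\rho_*)^2\le\frac{26\kappa^2}n,\qquad \mathbb P(|\hat\rho-\rho_*|\ge x)\le2\exp\Big(-\frac{nx^2}{500\kappa^2}\Big).$$
*Under every law of $\mathcal M(D)$, $\rho_*=\rho$. If $Z_1$ and $Z_2$ are independent, then $\rho_*=0$, whatever their two covariance functions.*

*Proof.* We first check that
$$H(z)=\frac2\pi\int_0^\pi\log|z\cos\theta+\sin\theta|\,\sin2\theta\,d\theta.\tag{8}$$
Both sides are invariant under conjugation, so assume $\operatorname{Im}z\ge0$. Then $y=(z-i)/(z+i)$ lies in the closed unit disc, and
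$$|z\cos\theta+\sin\theta|=\tfrac12|z+i|\,|1+ye^{2i\theta}|.\tag{9}$$
In the Fourier series of $\log|1+ye^{2i\theta}|$, the constant term is zero and the coefficient of $\sin2\theta$ is $-\operatorname{Im}y=H(z)$. This proves (8).

Factorizing $P$ along the plane spanned by $X$ and $Y$ gives
$$P(X\cos\theta+e^uY\sin\theta)=e^{mu}P(Y)\prod_j(e^{-u}z_j\cos\theta+\sin\theta).$$
Hence, by (8),
$$\tau(u)=\frac2\pi\int_0^\pi L(X\cos\theta+e^uY\sin\theta)\sin2\theta\,d\theta.\tag{10}$$
Moreover $H(e^{s+i\alpha})=\cos\alpha/(\cosh s+|\sin\alpha|)$. The derivative of this expression in $s$ is bounded by $|\sinh s|/\cosh^2s\le1/2$. So $|\tau|\le1$ and $\tau$ is $\frac12$-Lipschitz. The function $G$ is $2$-Lipschitz.

Define
$$u_*=\mathbb E\hat u,\qquad V_\theta=X\cos\theta+e^{u_*}Y\sin\theta,\qquad \rho_*=G(\mathbb E\tau(u_*)).$$
Each $V_\theta$ is the restriction of a scalar stationary process. The determinant of its covariance matrix is a trigonometric polynomial in $\theta$ that is nonzero at $\theta=0$. Lemma 3.1 therefore applies to $V_\theta$ for all but finitely many $\theta\in[0,\pi]$.

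The positive part of $L(V_\theta)$ is jointly integrable in $\theta$ and the data. By (9), $\pi^{-1}\int_0^\pi L(V_\theta)d\theta\ge L(Y)+u_*-\log2$. So Fubini's theorem applies in (10), and
$$|\hat\rho-\rho_*|\le|\eta(X)|+|\eta(Y)|+\frac4\pi\int_0^\pi|\eta(V_\theta)|\,|\sin2\theta|\,d\theta.$$
The weights on the right add up to $c_1=2+8/\pi$. By Minkowski's inequality and Lemma 3.1,
$$\mathbb E(\hat\rho-\rho_*)^2\le\frac{c_1^2\pi^2\kappa^2}{8n}\le\frac{26\kappa^2}n.$$
By Jensen's inequality, for $0\le t\le1/4$,
$$\mathbb E\exp\Big(\frac{tn}{c_1\kappa}|\hat\rho-\rho_*|\Big)\le2e^{6nt^2}.$$
The tail bound is trivial for $x>2$. For $x\le2$, apply Markov's inequality with $t=x/(12c_1\kappa)\le1/4$, and use $24c_1^2<500$.

It remains to identify $\rho_*$. If $Z_1$ and $Z_2$ are independent, replacing $Y$ by $-Y$ preserves the law of the data and changes the sign of $\tau(u_*)$. Hence $\rho_*=0$.

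Under a law of $\mathcal M(D)$, write $\rho=\cos\alpha$ with $0<\alpha<\pi$. The homogeneity of $P$ gives $u_*=\log(\sigma_1/\sigma_2)$. Then $V_\theta$ has the law of
$$(1+\rho\sin2\theta)^{1/2}X=|e^{i\alpha}\cos\theta+\sin\theta|\,X.$$
By (8) and (10), $\mathbb E\tau(u_*)=H(e^{i\alpha})=\cos\alpha/(1+\sin\alpha)$. Applying $G$ gives $\rho_*=\cos\alpha=\rho$. $\square$

The proof also shows that, on $\mathcal M(D)$, $\hat u$ is unbiased for $\log(\sigma_1/\sigma_2)$, with variance at most $\pi^2\kappa^2/(2n)$.

## 4. Minimax rate

We now need scale polynomials of small index. For an integer $K\ge2$, let
$$S_K=\{\pm s_{i_1}\pm\dots\pm s_{i_K}\}$$
be the set of signed sums of $K$ sites, with repetitions allowed. The following lemma, proved in the appendix, links the statistical problem to the additive structure of $D$.

**Lemma 4.1.** *If $0<t\le1/2$ and $|S_K|\,t^{K-1}\le n/8$, then $D$ has a scale polynomial of index at most $3K/t$.*

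By a *grid* we mean the image of $\prod_{i\le d}\{0,\dots,N_i-1\}$ under an invertible affine map. Such maps do not change $\mathcal M(D)$ or $\delta(D)$, so we apply them freely.

We use two results on finite subsets of an abelian group (see [26, Chapters 2 and 6]).

- **Plünnecke–Ruzsa inequality.** If $|D-D|\le\gamma|D|$, then $|jD-lD|\le\gamma^{j+l}|D|$ for all $j,l\ge0$. Here $jD$ is the set of sums of $j$ elements of $D$.
- **Balog–Szemerédi–Gowers theorem.** There is an absolute constant $C_0$ such that every $D$ contains a set $D'$ with $|D'|\ge(\delta/2)^{C_0}|D|$ and $|D'-D'|\le(2/\delta)^{C_0}|D'|$, where $\delta=\delta(D)$.

**Proposition 4.2.** *After an affine change of coordinates, $D$ has a scale polynomial whose index satisfies:*

1. *$\kappa\le2^d$, if $D$ is a grid;*
2. *$\kappa\le C_d\log(eN/n)$, if $D$ is any subset of a grid with $N$ points, where $C_d$ depends only on $d$;*
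3. *$\kappa\le12\gamma\log_2(64\gamma)$, if $|D-D|\le\gamma n$.*

*Proof.* 1. Let $B=\prod_i\{1,\dots,\lceil N_i/2\rceil\}$, and place $D$ in $\mathbb Z^d$ so that it contains $B-B$. For $x\in\mathbb R^D$ define the Hermitian matrix
$$T(x)=\Big[\frac{1+i}2\,x(s-s')+\frac{1-i}2\,x(s'-s)\Big]_{s,s'\in B},\tag{11}$$
and let $P(x)=\det T(x)$. This polynomial is real and homogeneous of degree $m=|B|\ge n/2^d$. It is nonzero, because $T$ maps the indicator of the origin to the identity. Finally, $T(a_\omega)=[e^{i\omega\cdot(s-s')}]_{s,s'}$ has rank one, so we may take $k=1$.

2. In integer coordinates, $|S_K|\le(2K)^dN$. Choose $K_d$ such that $(2K)^d\le2^{K/2}$ for all $K\ge K_d$. Lemma 4.1 applies with $t=1/2$ and $K=\max\{K_d,\lceil2\log_2(16N/n)\rceil\}$.

3. The Plünnecke–Ruzsa inequality gives $|S_K|\le(K+1)\gamma^Kn\le(2\gamma)^Kn$. Take $t=1/(4\gamma)$ and $K=\lceil\log_2(32\gamma)\rceil$. Then $|S_K|t^{K-1}\le4\gamma2^{-K}n\le n/8$, and Lemma 4.1 applies. $\square$

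We can now state the main result.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for every $d$, every $n$ and every design $D$ of $n$ points in $\mathbb R^d$,*
$$\frac{c\,\log(e/\delta(D))}n\ \le\ \mathcal R(D)\ \le\ \frac{(2/\delta(D))^C}n.\tag{12}$$
*For any sequence of designs with $|D_n|=n$, the following are equivalent.*

*(a) $\inf_n\delta(D_n)>0$.*

*(b) $\mathcal R(D_n)=O(1/n)$.*

*(c) There are estimators $\hat\rho_n$ such that $\sqrt n(\hat\rho_n-\rho)$ is bounded in probability, uniformly over $n$ and $\mathcal M(D_n)$.*

*(d) For some $M<\infty$ and all $n$, there is a test of $\rho=0$ against $|\rho|\ge M/\sqrt n$ whose two error probabilities are at most $1/4$, uniformly over $\mathcal M(D_n)$.*

*When these conditions hold, the tests in (d) can be chosen to keep their level for all pairs of independent stationary Gaussian processes with invertible, possibly different, covariance matrices on $D_n$.*

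*Proof.* Let $D'\subset D$ be given by the Balog–Szemerédi–Gowers theorem, and discard the observations outside $D'$. By Proposition 4.2(3), $D'$ has a scale polynomial of index $\kappa\le(2/\delta)^C$. Theorem 3.2 gives $\mathcal R(D)\le26\kappa^2/|D'|$, which is the upper bound in (12).

For the lower bound, take $\rho_1=c\sqrt{\log(e/\delta)/n}$. Since $\delta\ge1/n$, we can choose $c$ so small that $\rho_1\le1/2$ and, by Theorem 2.1, $\|Q_0-Q_{\rho_1}\|_{TV}\le1/2$. Under one of these two mixtures, any estimator errs by at least $\rho_1/2$ with probability at least $1/4$. Hence $\mathcal R(D)\ge\rho_1^2/16$.

The upper bound shows that (a) implies (b). Markov's inequality shows that (b) implies (c). Given (c), the test that rejects when $|\hat\rho_n|\ge M/(2\sqrt n)$ satisfies (d) for large $M$.

Given (d), we have $\|Q_0-Q_{M/\sqrt n}\|_{TV}\ge1/2$ for $n\ge4M^2$. Theorem 2.1 then gives $\log(e/\delta(D_n))\le CM^2$ for these $n$. Since $\delta(D_n)\ge1/n$ for the remaining ones, (a) follows.

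For the last assertion, use the estimator (7) on $D'$, for which $\rho_*=0$ under independence. $\square$

## 5. Examples

**Complete grids.** With the polynomial (11), the $z_j$ are the eigenvalues of $T(Y)^{-1}T(X)$. Computing $\hat\rho$ is thus a single eigenvalue problem, and
$$\sup_{\mathcal M(D)}\mathbb E(\hat\rho-\rho)^2\le26\cdot4^d/n$$
for every mesh size. This covers analytic covariances on a fixed domain, long memory, and singular spectra. Applied to first differences on a line, it also covers unknown constant means and Gaussian processes with nondegenerate stationary increments. The random walks of Yule's problem are a special case.

**Incomplete grids.** By Proposition 4.2(2), the rate $n^{-1/2}$ holds for any fixed proportion of a grid, however the missing sites are arranged. More generally, it holds whenever a fixed proportion of the sites forms such a set. An example is a bounded number of equally spaced transects with unrelated spacings and directions.

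**Thinned grids.** Let $D$ be a uniformly random $n$-subset of a grid with $N\le n^2$ points. At most $4n^2$ quadruples in (1) have a repeated index. The expected number of the others is at most $N^3(n/N)^4$. So $\mathbb E\delta(D)\le5n/N$. Jensen's inequality, (12) and Proposition 4.2(2) give
$$\frac{c\log(eN/n)}n\le\mathbb E\,\mathcal R(D)\le\frac{C_d'\log^2(eN/n)}n.$$
The parametric rate is therefore lost when the sampling fraction tends to zero, but only by a logarithmic factor.

**Scattered sites.** Sites with a joint density are almost surely linearly independent over $\mathbb Q$. By Proposition 2.2, uniformly consistent estimation then requires some restriction on $R$.

That proposition uses arbitrarily high frequencies, but the loss of the parametric rate does not. The proof of Theorem 2.1 works for any $\varepsilon$ below the minimal sup norm distance between sites. One replaces $\delta$ by
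$$\delta_\varepsilon=n^{-3}\,\#\{(i,j,k,l):|s_i+s_j-s_k-s_l|_\infty<\varepsilon\},$$
provided that $\delta_\varepsilon\le1$. The frequencies are then drawn at scale $1/\varepsilon$.

For instance, take a cubic grid of mesh $\Delta$, and move each site independently and uniformly in $[-\Delta/4,\Delta/4]^d$. With $\varepsilon=\Delta/M$ and $M>2$, we get $\mathbb E\delta_\varepsilon\le(4/M)^d+(2+2^d)/n$. A frequency scale that exceeds the sampling frequency by any diverging factor is thus enough to rule out the rate $n^{-1/2}$.

**The models of [1].** Suppose that the designs satisfy (a) and lie in a fixed bounded set. Let $\hat\rho$ be the estimator used in Theorem 4.3.

Let $t_n\to\infty$ arbitrarily slowly, and project the MLE of [1] onto the interval $[\hat\rho-t_n/\sqrt n,\ \hat\rho+t_n/\sqrt n]$. Under the assumptions of [1], the projection equals the MLE with probability tending to one, so it keeps the limit $\mathcal N(0,(1-\rho^2)^2)$. Its mean square error is $O(t_n^2/n)$ over the whole of $\mathcal M(D_n)$.

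The conclusion of [1] proposes the nonseparable Matérn model with common smoothness $\nu$ and decay parameters $\theta_{ij}$. Assume that $d\le3$ and that the validity inequality of this model is strict. By [6, Theorem 3], two such models with the same $\nu$ are equivalent on bounded sets if they share the values of
$$\sigma_1^2\theta_{11}^{2\nu},\qquad \sigma_2^2\theta_{22}^{2\nu},\qquad \rho\sigma_1\sigma_2\theta_{12}^{2\nu}.$$
The model is thus equivalent to a separable one with correlation $\rho_\infty=\rho\,\theta_{12}^{2\nu}/(\theta_{11}\theta_{22})^\nu$. Boundedness in probability is preserved under an equivalent measure. Hence $\hat\rho=\rho_\infty+O_p(n^{-1/2})$, although $\hat\rho$ uses neither $\nu$ nor the Matérn form.

## 6. Concluding remarks

In the exponential model, the accuracy with which $\rho$ is estimated does not depend on the asymptotic framework [1]. Theorem 4.3 identifies the designs on which the rate does not depend on having a spatial model either. They are exactly those whose additive energy is of order $n^3$.

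Several questions remain open. We have not proved a limit law for $\hat\rho$. The confidence intervals given by Theorem 3.2 are valid for every $n$, but their constants are conservative. For thinned grids, the two bounds differ by one logarithmic factor. On incomplete grids, the polynomial of Lemma 4.1 is found from a linear system of exponential size, and we do not know whether a polynomial time estimator attains the same rate.

Finally, the lower bounds use correlations that are not isotropic when $d\ge2$. It would be useful to know which designs allow the parametric rate when isotropy is the only additional assumption.

## Appendix

***Proof of Lemma 3.1.***

*Step 1: polynomials in one variable.* Let $g,g'$ be independent standard Gaussian variables. Let $p\ne0$ have degree at most $k$, and put $F=k^{-1}\log|p(g)|$. We claim that
$$\mathbb Ee^{s(F-\mathbb EF)}\le\frac1{\cos(\pi s/2)}\quad\text{for }|s|<1,\qquad \operatorname{var}F\le\frac{\pi^2}8.\tag{13}$$

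For real $a$ let $\Psi_s(a)=\mathbb E|g-a|^s$, which is smooth, positive and even. The function $\mathbb E|\sqrt t\,g-a|^s$ solves the heat equation and is homogeneous of degree $s$ in $(a,\sqrt t)$. This gives $\Psi_s''+a\Psi_s'=s\Psi_s$. Hence $y_s=\Psi_s'/\Psi_s$ satisfies $y_s'+y_s^2+ay_s=s$.

The sum $y=y_s+y_{-s}$ then satisfies $(e^{a^2/2}y)'\le0$ and $y(0)=0$. So $y\le0$ on $[0,\infty)$, and
$$\Psi_s(a)\Psi_{-s}(a)\le\Psi_s(0)\Psi_{-s}(0)=\frac1\pi\,\Gamma\Big(\frac{1+s}2\Big)\Gamma\Big(\frac{1-s}2\Big)=\frac1{\cos(\pi s/2)}.$$
For $z\in\mathbb C$ put $\Delta_z=\log|g-z|-\log|g'-z|$. Since $|\Delta_z|\le|\Delta_{\operatorname{Re}z}|$, the last display gives $\mathbb E\cosh(s\Delta_z)\le1/\cos(\pi s/2)$.

Let $F'=k^{-1}\log|p(g')|$. Factorizing $p$ shows that $F-F'$ is an average of $k$ terms, each equal to zero or to some $\Delta_z$. By convexity, $\mathbb E\cosh(s(F-F'))\le1/\cos(\pi s/2)$. Jensen's inequality and the symmetry of $F-F'$ give the first part of (13). Letting $s\to0$ gives $\mathbb E(F-F')^2\le\pi^2/4$, which is the second part.

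*Step 2: an entropy inequality.* Let $\Sigma$ be the covariance matrix of $V$. In finite dimension, the mean of a probability measure carried by a set lies in the convex hull of that set. So (6) can be rewritten as a finite sum
$$\Sigma=\sum_jp_ja_{\omega_j}a_{\omega_j}^\top,\qquad p_j>0,\quad a_{\omega_j}\neq0.$$
Let $e_j$ be the unit vector in the direction of $\Sigma^{-1/2}a_{\omega_j}$, and let $c_j=p_j|\Sigma^{-1/2}a_{\omega_j}|^2$. Then
$$\sum_jc_je_je_j^\top=I_n,\qquad\sum_jc_j=n.$$

Write $V=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Let $\Pi_j=I_n-e_je_j^\top$, and let $\mathbb E_j$ denote conditional expectation given $\Pi_j\xi$. Put $\operatorname{Ent}f=\mathbb E(f\log f)-\mathbb Ef\log\mathbb Ef$, and define $\operatorname{Ent}_j$ and $\operatorname{var}_j$ using $\mathbb E_j$. We claim that
$$\operatorname{Ent}f\le\sum_jc_j\,\mathbb E\operatorname{Ent}_jf,\qquad \operatorname{var}f\le\sum_jc_j\,\mathbb E\operatorname{var}_jf\tag{14}$$
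for square integrable $f=f(\xi)$, taken nonnegative in the first inequality. This is a form of the Brascamp–Lieb inequality [21, 22], and we recall its proof.

By approximation in $L^2$, we may assume that $f$ is smooth, has bounded derivatives, and is bounded above and away from zero. Let $(O_t)$ be the Ornstein–Uhlenbeck semigroup, and let $\mathcal J(f)=\mathbb E(|\nabla f|^2/f)$. De Bruijn's identity reads $\operatorname{Ent}f=\int_0^\infty\mathcal J(O_tf)\,dt$.

Since $\nabla\mathbb E_jf=\mathbb E_j\Pi_j\nabla f$, the Cauchy–Schwarz inequality gives $\mathcal J(\mathbb E_jf)\le\mathbb E(|\Pi_j\nabla f|^2/f)$. As $\sum_jc_j\Pi_j=(n-1)I_n$, we get
$$\sum_jc_j\mathcal J(\mathbb E_jf)\le(n-1)\mathcal J(f).$$
Apply this to $O_tf$ and integrate in $t$, using that $O_t$ commutes with $\mathbb E_j$. The result is
$$\sum_jc_j\operatorname{Ent}(\mathbb E_jf)\le(n-1)\operatorname{Ent}f.$$
The identity $\operatorname{Ent}f=\operatorname{Ent}(\mathbb E_jf)+\mathbb E\operatorname{Ent}_jf$ now gives the first part of (14). The second follows by applying the first to $1+\epsilon f$ with $f$ bounded, letting $\epsilon\to0$, and using density in $L^2$.

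*Step 3: conclusion.* Let $U=k^{-1}\log|P(V)|=(n/\kappa)L(V)$. We first check integrability. If a polynomial $p$ of degree at most $k$ has leading coefficient $p_*$, Hölder's inequality gives
$$\mathbb E|p(g)|^{-1/(2k)}\le C|p_*|^{-1/(2k)}.$$
In a basis chosen among the $a_\omega$, $P$ has degree at most $k$ in each coordinate. In the same basis, the density of $V$ is bounded by a multiple of a product Gaussian density. Integrating one coordinate at a time gives $\mathbb E|P(V)|^{-1/(2k)}<\infty$. Hence $U\in L^2$, and $e^{tU}\in L^2$ for $|t|\le1/4$.

Given $\Pi_j\xi$, the variable $P(V)$ is almost surely a nonzero polynomial of degree at most $k$ in the standard Gaussian variable $e_j^\top\xi$. By (13) and (14), $\operatorname{var}U\le n\pi^2/8$. This is the first assertion.

Let $\Phi(t)=\log\mathbb Ee^{t(U-\mathbb EU)}$ and $\Phi_j(t)=\log\mathbb E_je^{t(U-\mathbb E_jU)}$. The function $\Phi_j$ is convex and nonnegative. So, for $|t|\le1/4$, (13) gives
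$$\frac{\operatorname{Ent}_je^{tU}}{\mathbb E_je^{tU}}=t\Phi_j'(t)-\Phi_j(t)\le\Phi_j(2t)\le-\log\cos(\pi t)\le6t^2 .$$
By (14), $t\Phi'(t)-\Phi(t)\le6nt^2$, that is, $(\Phi(t)/t)'\le6n$. Since $\Phi(t)/t\to0$ as $t\to0$, integration gives $\Phi(t)\le6nt^2$ for $|t|\le1/4$. $\square$

***Proof of Lemma 4.1.***

In $\mathbb R[y_1,\dots,y_n]$, let $\ell_\omega(y)=a_\omega^\top y$, and let $I$ be the ideal generated by all the powers $\ell_\omega^K$. Expanding the power gives
$$\ell_\omega^K=\sum_{u\in S_K}e^{i\omega\cdot u}f_u,$$
where the $f_u$ are complex polynomials that do not depend on $\omega$. The $\ell_\omega^K$ therefore span a space of dimension at most $|S_K|$. So $I$ is generated by at most $|S_K|$ forms of degree $K$.

For a graded quotient $B$ of $\mathbb R[y]$, let $\mathcal H_B(t)=\sum_j\dim(B_j)\,t^j$. This series converges for $0<t<1$. If $f$ is a form of degree $K$, then $\dim(B/fB)_j\ge\dim B_j-\dim B_{j-K}$. Hence
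$$\mathcal H_{B/fB}(t)\ge(1-t^K)\,\mathcal H_B(t).$$
This is an inequality between positive numbers, so it can be iterated. Starting from $\mathcal H_{\mathbb R[y]}(t)=(1-t)^{-n}$, we obtain for $B=\mathbb R[y]/I$
$$\mathcal H_B(t)\ge(1-t^K)^{|S_K|}(1-t)^{-n}.\tag{15}$$

The $\ell_\omega$ span all linear forms, so $B_j=0$ for $j>n(K-1)$. Let $m$ be the largest degree with $B_m\ne0$. Since $t^j\le2^m(t/2)^j$ for $j\le m$,
$$\mathcal H_B(t)\le2^m\,\mathcal H_B(t/2)\le2^m(1-t/2)^{-n}.\tag{16}$$
Comparing (15) with (16), and using the hypothesis, we get
$$m\log2\ \ge\ n\log\frac{1-t/2}{1-t}+|S_K|\log(1-t^K)\ \ge\ \frac{nt}2-2|S_K|t^K\ \ge\ \frac{nt}4 .$$
Thus $m\ge nt/3$, and in particular $m\ge1$.

The pairing $(f,P)\mapsto f(\partial)P$ between forms of degree $m$ is nondegenerate. Since $B_m\ne0$, there is a nonzero form $P$ of degree $m$ with $f(\partial)P=0$ for every form $f\in I$ of degree $m$.

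If $m\ge K$, this says that every derivative of order $m-K$ of the form $\ell_\omega(\partial)^KP$ vanishes. That form has degree $m-K$, so it is zero. If $m<K$, it is zero trivially.

Now $\ell_\omega(\partial)$ is the derivative in the direction $a_\omega$. So $P$ has degree at most $K-1$ along every $a_\omega$, and its index is $n(K-1)/m\le3K/t$. $\square$
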